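# On the Price of Precision in Black-Box Model Counting with a SAT Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate model counter can gain precision by making more SAT calls, or by putting more copies of the input formula into each call. We determine the tradeoff between the two for black-box algorithms, which use the formula only as a subcircuit of their calls. Suppose we must decide, with error $\delta\le 1/3$, whether an $n$-variable formula has at least $c$ or at most $(1-\varepsilon)c$ models, where $c\le 2^{n-1}$ and $1/c\le\varepsilon\le 1/8$. With $k$ copies per call and an oracle that returns witnesses, the optimal number of calls is

$$\Theta\left(1+\min\left\{\frac ck,\ \frac{\ln(1/\delta)}{k\varepsilon}+\frac{\ln(1/\delta)}{(k\varepsilon)^2}\right\}\right).$$

The lower bound allows adaptive calls, and oracles that optimize or sample. We also bound the Fisher information of such calls, with the sharp constant.

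For quantum black-box algorithms with constant error that call the oracle in superposition, we determine the tradeoff up to logarithmic factors. The optimal running time is $\varepsilon^{-3/4}$, up to factors polynomial in $n$, whereas a SAT oracle alone or quantum computation alone requires time $\Omega(1/\varepsilon)$. In particular, the two together count the models of any polynomial-size circuit with $n$ inputs exactly in time $2^{3n/4}\,\mathrm{poly}(n)$, and no black-box algorithm improves this exponent.

## 1 Introduction

Probabilistic inference and hypothesis testing often reduce to model counting. Since exact counting is #P-hard, one solves a relaxation instead. Chakraborty, Meel, and Vardi (2019) asked which relaxations become easier when a SAT solver is available. They showed that exact comparison with a threshold and fine additive approximation remain hard. They also introduced a gapped comparison, $\alpha$-PMT, which needs only $O(\log(1/\delta))$ solver calls when the two thresholds differ by a large constant factor. Their broader aim was to understand the tradeoff between precision and complexity.

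Between a constant-factor gap and no gap, two techniques are available. A counter can examine about $1/\varepsilon^2$ solutions or hash cells, as ApproxMC does (Chakraborty, Meel, and Vardi 2016). Alternatively, it can conjoin $k$ copies of the formula, which widens a relative gap $\varepsilon$ to about $k\varepsilon$ (Stockmeyer 1983). Together these give about $1/(k\varepsilon)^2$ calls.

It is not clear that this should be optimal. A call can relate its copies by arbitrary constraints, and each answer can guide the next call. Circuit lower bounds leave room for $1/(k\varepsilon)$ calls, which would be a quadratic improvement.

We settle the question for *black-box* algorithms, which may build arbitrary calls around the formula but do not inspect its text. The standard hashing-based counting reductions are of this kind. We prove three results.

1. **The tradeoff for randomized algorithms.** The formula in the abstract gives the optimal number of calls up to absolute constants, throughout the stated range (Theorems 5 and 11). It includes exact thresholding ($\varepsilon=1/c$) and deterministic algorithms ($\delta=0$). It also gives lower bounds for the additive and multiplicative relaxations (Corollary 6).

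2. **A sharp information inequality.** On a random truth table, adaptive calls with $k_1,k_2,\ldots$ copies carry Fisher information at most $\mathsf E[\sum_t k_t^2]$ about the log-odds of satisfaction (Theorem 1). Thus, as $n\to\infty$, an algorithm making $q$ calls with $k$ copies each cannot estimate the logarithm of the count with worst-case mean squared error below $1/(qk^2)$. An optimization oracle achieves $1/((q-1)k^2)$.

3. **The tradeoff for quantum algorithms.** Suppose the oracle can be called in superposition, with $k\le1/\varepsilon$ copies and length $s\ge kn$ per call. In the same range of $c$ and $\varepsilon$, and with constant error, the optimal number of calls is $(k\varepsilon)^{-1/2}+(k\varepsilon\sqrt s)^{-1}$, up to logarithmic factors in the number and the length (Theorems 9 and 13).

The third result has an unexpected consequence. The table gives the optimal black-box running time for $c=2^{n-1}$, $2^{-n/2}\le\varepsilon\le1/8$ and constant error, ignoring factors polynomial in $n$.

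| | Evaluations of the formula only | With a SAT oracle |
|---|---|---|
| Randomized | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| Quantum | $\varepsilon^{-1}$ | $\varepsilon^{-3/4}$ |

Each resource gives a quadratic speedup over sampling. Together they give more than either alone, but less than a fourth-power speedup. As far as we know, both bounds for the last entry are new.

Section 2 fixes the model, and Section 3 reviews earlier work. We prove the lower bounds in Section 4 and give matching algorithms in Section 5. Section 6 discusses what remains open.

## 2 Preliminaries

Let $\varphi$ be a Boolean function of $n$ variables, given as a formula or circuit, and let $\mathsf{Sol}(\varphi)$ be its set of models. We write $L=\ln(1/\delta)$, with $L=\infty$ if $\delta=0$. The notation $\tilde O$ hides factors polylogarithmic in $n/\varepsilon$.

### 2.1 Relaxations

Our central problem is $\alpha$-PMT with $\alpha=1-\varepsilon$.

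1. ***Gapped thresholding*** ($\mathsf{Gap}(c,\varepsilon,\delta)$): Given an integer $c\ge1$, output 1 if $|\mathsf{Sol}(\varphi)|\ge c$ and 0 if $|\mathsf{Sol}(\varphi)|\le(1-\varepsilon)c$, in each case with probability at least $1-\delta$.
2. ***Multiplicative approximation*** (PACMC): Estimate $|\mathsf{Sol}(\varphi)|$ within a factor $1+\rho$, with probability at least $1-\delta$.
3. ***Additive approximation*** (PAAMC): Estimate $|\mathsf{Sol}(\varphi)|$ within $\pm a$, with probability at least $1-\delta$.

The deterministic versions of the last two problems are MAMC and AAMC.

We call $(c,\varepsilon,\delta)$ *admissible* if $c\le2^{n-1}$, $1/c\le\varepsilon\le1/8$ and $0\le\delta\le1/3$. In that case we put $g=\lceil\varepsilon c\rceil$. Then $g\le2\varepsilon c$, and every count of at most $c-g$ must be rejected.

### 2.2 Black-box algorithms

A *call with $k$ copies* is a Boolean circuit $\Gamma(w)$ containing at most $k$ gates that compute $\varphi$. These gates may be wired arbitrarily, and their outputs may be negated. A *decision oracle* says whether $\Gamma$ is satisfiable. A *SAT oracle* also returns a satisfying $w$ if one exists.

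The *length* of a call is the number of bits describing it. A call with $k\ge1$ gates for $\varphi$ has length at least $\max\{k,n\}$. Evaluating $\varphi$ at a point counts as a call with one copy.

A *black-box algorithm* knows $n$ and the parameters, and learns about $\varphi$ only through finitely many calls. It must be correct for every $\varphi$ and every valid choice of witnesses. It may be randomized and adaptive. Our lower bounds place no limit on its computation between calls.

### 2.3 Calls as lists

Let $x$ be the truth table of $\varphi$. A *term* is a conjunction of literals on entries of $x$.

Fix a call $\Gamma$. Choosing $w$ and the outputs of the $\varphi$-gates determines the inputs of these gates. The assertion that the chosen outputs are correct is a term with at most $k$ literals. List these terms, over all accepting choices, in lexicographic order of $w$. The first satisfied term then identifies the least witness.

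For lower bounds we therefore allow a call to be *any* ordered list of terms with at most $k$ literals each, ending in the empty term. The answer is the index of the first satisfied term, which we call the *returned term*. The final empty term represents unsatisfiability. The sequence of answers is the *transcript*.

Lists also cover two stronger oracles. An *optimization oracle* returns a witness of minimum cost, and corresponds to sorting the terms by cost. A *sampling oracle* returns a uniform witness, and corresponds to a random order, which we include among the algorithm's coins.

Unsatisfiable calls can even be given to a classical algorithm for free. Fix its coins, follow the branch on which every call is unsatisfiable, and concatenate the lists on this branch, keeping only the last final term. One list now supplies every answer up to the next satisfiable call. Thus our classical lower bounds on the number of calls also apply to one plus the number of *satisfiable* calls.

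Suppose $x$ and $y$ differ only in entry $i$ and receive different answers from a list. We say that the list *cuts* the edge $\{x,y\}$, and that the endpoint with the smaller answer *owns* it. The owner's returned term fails at the other endpoint, so it mentions $i$. Hence

$$\text{for a fixed list, every point owns at most } k \text{ edges.}\tag{1}$$

### 2.4 Quantum algorithms

A quantum black-box algorithm is a circuit of oracle gates and of gates that do not depend on $\varphi$. The $t$-th oracle gate has a register of $s_t$ qubits, where $s_t\ge\max\{k_t,n\}$. Each basis state $z$ of this register describes a call with at most $k_t$ copies. The gate XORs the answer to $z$ into a second register.

Our lower bounds allow any function of the list index as the answer. Our algorithms use only the decision bit. The running time includes the *total length* $\sum_t s_t$.

### 2.5 Standard tools

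We use the following published results.

- **Testing** (the Bretagnolle–Huber inequality; see Tsybakov 2009). The two error probabilities of any test between distributions $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$.
- **Estimation** (the van Trees inequality; see Gill and Levit 1995). Suppose a smooth experiment has Fisher information at most $V$ throughout a parameter interval of length $\Lambda$. Under the squared-cosine prior on this interval, every estimator has mean squared error at least $1/(V+4\pi^2/\Lambda^2)$.
- **Hashing.** Random polynomials over binary fields give $r$-wise independent hash functions. With at most $N$ input and output bits, they have explicit circuits of size $rN\,\mathrm{polylog}\,N$ (Schönhage 1977).
- **Fixed-point search** (Grover 2005). For a unit vector $u$, put $R_u=I+(e^{\mathrm i\pi/3}-1)|u\rangle\langle u|$. For every $\gamma\in(0,1/2)$ there is a fixed word of length $O(\log(1/\gamma))$ in $R_u^{\pm1},R_v^{\pm1}$ with the following property. Whenever $|\langle u|v\rangle|^2\ge1/2$, it maps $u$ to within distance $\gamma$ of a unit multiple of $v$.
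- **Grover iterate** (Brassard et al. 2002). Suppose a Boolean function has mean $\sin^2\vartheta$. There is a unitary $G$ for which the uniform superposition is a combination of two eigenvectors with eigenvalues $e^{\pm2\mathrm i\vartheta}$. A controlled $G^{\pm1}$ costs $O(1)$ evaluations of the function.
- **Phase estimation** (Kitaev 1995). Suppose we can apply the relative phase $e^{\mathrm ij\omega}$ to a qubit for $j=1,2,4,\ldots,J$. Then $O(\log J)$ experiments for each $j$ determine $\omega$ modulo $2\pi$ within $O(1/J)$, with probability $0.99$.

## 3 Related work

Stockmeyer (1983) introduced approximate counting in the polynomial hierarchy and the use of copies to improve precision. The large-gap hashing test goes back to Goldwasser and Sipser (1986). The counter of Chakraborty, Meel, and Vardi (2016) uses $O(\rho^{-2}\log(1/\delta)\log n)$ calls with one copy each. Optimization oracles are used by Ermon et al. (2013) and in the Gumbel trick and its relatives (Balog et al. 2017). Our classical algorithms combine these ideas with the occupancy estimator of Bar-Yossef et al. (2002). We include them to show that the lower bounds are tight.

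Chakraborty et al. (2023) proved that $\tilde\Omega(\log n)$ calls with one copy are needed for approximate counting, even if the oracle returns a uniform witness. Gharibian and Kamminga (2024) proved a logarithmic lower bound for quantum algorithms. These results concern the dependence on $n$, whereas ours concern precision and confidence.

A decision call that conjoins one copy of $\varphi$ with a constraint is a group test. For such calls and constant error, Ambainis et al. (2016) showed that gapped thresholding has quantum query complexity $\Theta(\varepsilon^{-1/2})$, with a quartic separation from the classical complexity. Their model has neither interacting copies nor a charge for length.

A decision call with $k$ copies is a DNF of width $k$ in the truth table. Bounds on average sensitivity and on the coin problem (Boppana 1997; Shaltiel and Viola 2010; Cohen, Ganor, and Raz 2014) show that one such call needs $k=\Omega(1/\varepsilon)$. Sensitivity arguments extend this to $qk=\Omega(1/\varepsilon)$ for $q$ calls, which misses the quadratic dependence. Aaronson, Ingram, and Kretschmer (2022) proved lower bounds for quantum algorithms with polynomial-hierarchy oracles, aimed at separating classes rather than determining exponents. With evaluations alone, the quantum bound $\Theta(1/\varepsilon)$ is due to Brassard et al. (2002) and Nayak and Wu (1999).

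Our proofs borrow several techniques. Observation (1) is the usual argument for the average sensitivity of a DNF. The second-moment expansion in Theorem 1 is a discrete form of the Skorokhod isometry. Section 4.2 adapts Razborov's (1995) encoding proof of Håstad's switching lemma; see Håstad (2014) for several DNFs and Lovett, Wu, and Zhang (2020) for decision lists. Lemma 7 is a list analogue of the coding lemma of Paturi, Pudlák, and Zane (1997), and Lemma 8 uses the progress measure of the adversary method (Ambainis 2002).

Lemma 12 is a version of Belovs's (2015) group testing theorem, made time-efficient by Montanaro and Shao (2022). We give a short proof by moving along overlapping states, in the manner of Wocjan and Abeyesinghe (2008). Parallel accumulation of phases comes from quantum metrology (Giovannetti, Lloyd, and Maccone 2006), and was applied to amplitude estimation by Oshio, Wada, and Yamamoto (2025).

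## 4 Hardness of Precise Counting

### 4.1 The information in a transcript

Let the entries of $x$ be independent, each equal to 1 with probability $p$, and put $\theta=\ln(p/(1-p))$. Let $W_t$ be the set of entries mentioned by the term returned at call $t$.

After a few calls, the conditional distribution of $x$ is no longer a product distribution. We therefore bound the information in the whole transcript at once.

**Theorem 1.** *For every randomized black-box algorithm, the Fisher information about $\theta$ in its coins and transcript is at most $\mathsf E\big[\sum_t|W_t|^2\big]$.*

*Proof.* The coins are independent of $\theta$, so it suffices to fix them and average afterwards. Put $\xi_i=x_i-p$. Let $a_i(x)=1$ if flipping $x_i$ changes the transcript, and $a_i(x)=0$ otherwise. In the first case we call the edge cut, and we assign its owner using the first call at which the transcripts differ.

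The score of a transcript $\tau$ is $\partial_\theta\ln\mathsf{Pr}[\tau]=\mathsf E[\sum_i\xi_i\mid\tau]$. The function $(1-a_i)\mathbf 1_\tau$ does not depend on $x_i$, so its product with $\xi_i$ has mean zero. The score therefore equals $\mathsf E[Z\mid\tau]$, where $Z=\sum_i\xi_ia_i$. By Jensen's inequality, the Fisher information is at most

$$\mathsf E[Z^2]=\sum_i\mathsf E[\xi_i^2a_i]+\sum_{i\ne j}\mathsf E[\xi_i\xi_ja_ia_j].\tag{2}$$

Consider a cut edge in direction $i$ whose endpoints have total probability $\nu$. It contributes $\nu p(1-p)$ to the first sum, which is at most the probability of its owner $x$. Moreover, $i\in W_t(x)$ for some $t$. The first sum is thus at most $\mathsf E[\sum_t|W_t|]$.

For the second sum, fix $i\ne j$ and all other entries. This leaves a square, of total probability $\nu$ say. At each of its corners, $\mathsf{Pr}[x]\,|\xi_i\xi_j|$ has the same value $\omega=\nu p^2(1-p)^2$. In particular, $\omega\le\mathsf{Pr}[x]$. On the square, $a_i$ depends only on $x_j$, and $a_j$ only on $x_i$. The square therefore contributes

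$$\omega\,\big(a_i|_{x_j=1}-a_i|_{x_j=0}\big)\big(a_j|_{x_i=1}-a_j|_{x_i=0}\big).$$

This is zero unless exactly one edge in each direction is cut. In that case the two cut edges meet at a corner $x$, and the other three corners share a transcript $\tau'$.

Let $t$ be the first call at which $\tau'$ differs from the transcript of $x$. The term returned there in $\tau'$ holds at three corners of the square. It therefore mentions neither $i$ nor $j$, and so it also holds at $x$. Hence $x$ has the smaller answer at call $t$ and owns both cut edges. This gives $i,j\in W_t(x)$ for *the same* $t$.

Charging the square to $x$ bounds the second sum in (2) by $\mathsf E[\sum_t|W_t|(|W_t|-1)]$. Adding the two bounds proves the theorem. □

**Corollary 2.** *Fix $V>0$. Suppose a black-box algorithm uses $k_t$ copies in call $t$, with $\mathsf E[\sum_tk_t^2]\le V$ on every input. Then, on some satisfiable $\varphi$, its estimate of $\ln|\mathsf{Sol}(\varphi)|$ has mean squared error at least $1/V-o(1)$, as $n\to\infty$.*

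*Proof.* We may clip the estimate to $[0,n\ln2]$. Subtract $n\ln2$ and regard the result as an estimate of $\theta\in[-n/2,-n/4]$. By Theorem 1 and the van Trees inequality, its mean squared error under the prior is at least $1/(V+64\pi^2/n^2)$.

On this interval, $p$ is exponentially small and $2^np$ is exponentially large. By Chernoff's bound, $\ln\max\{1,|\mathsf{Sol}(\varphi)|\}-n\ln2-\theta$ tends to zero in mean square, uniformly in $\theta$. Unsatisfiable inputs contribute $o(1)$ to the error. The triangle inequality in $L^2$ completes the proof. □

The constant 1 cannot be improved. Give every $k$-tuple of assignments an independent exponential cost of mean 1, and ask an optimization oracle for the cheapest tuple of models. These calls are long, but length is unrestricted here. The minimum cost is exponential with rate $|\mathsf{Sol}(\varphi)|^k$.

Let $S$ be the sum of $q\ge2$ independent such minima. Then $-k^{-1}\ln S$, shifted by a known constant, is an unbiased estimate of $\ln|\mathsf{Sol}(\varphi)|$. Its variance is $k^{-2}\sum_{j\ge q}j^{-2}\le1/((q-1)k^2)$.

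### 4.2 Hardness of gapped thresholding

To handle every confidence level and every gap, we use restrictions. Set all but $2c$ entries of $x$ to zero. A *restriction* labels each remaining entry by 0, 1 or a star. A *completion* fills in all its stars.

For $\ell\le c/2$, let $\mathcal R_\ell$ be the set of restrictions with $c-\ell$ ones, $c-\ell$ zeros and $2\ell$ stars. Let $\mathcal R_\ell^j$ be the set obtained by filling $j$ stars in members of $\mathcal R_\ell$. There are $j+1$ possibilities for the number of new ones. Comparing multinomial coefficients gives

$$\frac{|\mathcal R_\ell^j|}{|\mathcal R_\ell|}\le(j+1)\left(\frac{2\ell}{c-\ell}\right)^j\le\left(\frac{8\ell}{c}\right)^j.\tag{3}$$

**Lemma 3.** *Let the parameters be admissible, with $\delta\le1/64$. If a randomized black-box algorithm for $\mathsf{Gap}(c,\varepsilon,\delta)$ uses at most $K$ copies in total on every run, then $K\ge\min\{c/200,\ L/(64\varepsilon)\}$.*

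*Proof.* Assume $K\le c/200$. Put $\ell=2g\le c/2$ and $\beta=8\ell/c\le32\varepsilon$. For fixed coins, call a restriction *settled* if all its completions have the same transcript.

Starting from $\sigma\in\mathcal R_\ell$, run the algorithm as follows. At each call, take the first term that the current restriction does not falsify, and fill its stars so as to satisfy it. The result is a settled restriction $\sigma'\in\mathcal R_\ell^j$ for some $j$. The returned terms are determined by $\sigma'$, and they mention all $j$ filled entries. Hence at most $\binom Kj$ restrictions $\sigma$ lead to $\sigma'$.

If $j\le g$, every member of $\mathcal R_\ell^j$ has one completion of weight at most $c-g$ and another of weight at least $c$. When it is settled, the algorithm errs on one of the two. It is therefore settled with probability at most $2\delta$ over the coins. Averaging and using (3),

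$$1\le2\delta\sum_{j\le g}\binom Kj\beta^j+\sum_{j>g}\binom Kj\beta^j.$$

For $j>g$ we have $\binom Kj\beta^j\le(eK\beta/j)^j\le(16e/200)^j<4^{-j}$, so the last sum is below $1/2$. It follows that $1\le4\delta e^{\beta K}$. Thus $\beta K\ge\ln(1/(4\delta))\ge L/2$. □

Given $\sigma$, a deterministic algorithm can be simulated by a decision tree that reads individual starred entries. At each call, the tree examines the first term not falsified by $\sigma$ and the values read so far. If this term has no unread stars, it is the answer. Otherwise the tree reads all of them, as one *group*, and repeats the step.

**Lemma 4.** *Suppose a deterministic algorithm makes at most $q$ calls with $k$ copies each, and let $\ell\le c/(128k)$. For uniform $\sigma\in\mathcal R_\ell$, its simulating tree has depth at least $d$ with probability at most $2^{q-d}$.*

*Proof.* For each such $\sigma$, choose a path with at least $d$ reads and keep the first $d$. Fill each of these entries with the value that satisfies its literal in the term for which it was read. This gives $\sigma'\in\mathcal R_\ell^d$.

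For each read, record its call number, its position in the term, its value on the path, and whether it is the last recorded read of its group. The call numbers are nondecreasing, so there are at most $2^{q+d}(4k)^d$ possible records.

We recover $\sigma$ from $\sigma'$ and the record. Simulate the path, and overwrite the entries of each recovered group with their path values. At every stage, our restriction extends the tree's restriction, so it falsifies all terms before the one that the tree examines next. It does not falsify that term, because the unread stars of the term were either filled to satisfy it or left unfilled. We can therefore identify the term.

If the next recorded read belongs to a later call, this term is the answer and we move to the next call. Otherwise the record identifies the next group. Once all $d$ entries are recovered, replacing them by stars gives $\sigma$.

By (3), the probability is at most $2^{q+d}(4k)^d(8\ell/c)^d\le2^{q-d}$. □

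**Theorem 5.** *For admissible parameters, every randomized black-box algorithm for $\mathsf{Gap}(c,\varepsilon,\delta)$ with at most $k$ copies per call makes*

$$\Omega\left(1+\min\left\{\frac ck,\ \frac L{k\varepsilon}+\frac L{(k\varepsilon)^2}\right\}\right)$$

*calls in the worst case. This holds for SAT, optimization and sampling oracles.*

*Proof.* Let $q\ge1$ be the number of calls. After a constant number of repetitions we may assume $\delta\le1/64$. If $k\varepsilon>10^{-4}$, the theorem follows from Lemma 3 with $K=qk$.

Suppose $k\varepsilon\le10^{-4}$. Put $\ell=\lfloor c/(128k)\rfloor$ and $A=\ell/g$. Then $\ell\ge A\ge39$, $\ell\ge c/(256k)$ and $A\ge1/(512k\varepsilon)$. Let $L'=\min\{L,\ell/8\}$ and $\delta'=e^{-L'}$, so that $\delta\le\delta'\le1/64$. Finally, put

$$d=q+\lceil\log_2(1/\delta')\rceil\le q+2L'.$$

Choose $\sigma\in\mathcal R_\ell$ uniformly. Complete it uniformly with either $\ell$ ones (the yes case) or $\ell-g$ ones (the no case). The resulting counts are $c$ and $c-g$. Run the simulating tree, stopping it after $d$ reads. By Lemma 4, its error in each case, averaged over $\sigma$ and the coins, is at most $2\delta'$.

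Suppose $d\le\ell/2$, and fix $\sigma$ and the coins. The tree is sampling without replacement. Given any history, the next bit is 1 with probability $b\in[1/3,2/3]$ in the yes case. The corresponding probability $b'$ in the no case satisfies $|b-b'|\le2g/(3\ell)$. Each read thus adds at most

$$\frac{(b-b')^2}{b(1-b)}\le\frac2{A^2}$$

to the divergence $\mathrm{KL}(\text{no}\,\|\,\text{yes})$. The testing inequality gives $4\delta'\ge\frac12e^{-2d/A^2}$. Since $\ln(1/(8\delta'))\ge L'/2$, we obtain $d\ge A^2L'/4$.

In all cases, then, $q+2L'\ge\min\{\ell/2,\ A^2L'/4\}$. The term $2L'$ is at most half of this minimum. Hence

$$q\ge\min\{\ell/4,\ A^2L'/8\}=\min\{\ell/4,\ A^2L/8\},$$

as required. □

**Corollary 6.** *Let $0\le\delta\le1/3$. Randomized black-box algorithms with $k$ copies per call need*

- *$\Omega(\min\{2^n/k,\ L/(k\rho)^2\})$ calls for* PACMC *with $2^{-n}\le\rho\le1/16$, and*
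- *$\Omega(\min\{2^n/k,\ 4^nL/(ka)^2\})$ calls for* PAAMC *with $1\le a\le2^{n-6}$.*

*For these tolerances,* MAMC *and* AAMC *need $\Omega(2^n/k)$ calls.*

*Proof.* Take $c=2^{n-1}$. A multiplicative estimate solves $\mathsf{Gap}(c,2\rho,\delta)$, since $(1-2\rho)(1+\rho)^2<1$. An additive estimate solves $\mathsf{Gap}(c,3a/c,\delta)$. Apply Theorem 5, with $\delta=0$ for the last statement. □

In particular, the factor $\rho^{-2}\log(1/\delta)$ in ApproxMC is optimal among one-copy black-box algorithms until it reaches $2^n$. Also, $\lceil2^n/k\rceil$ calls suffice to read the whole truth table. An additive error of order $2^{n/2}/\sqrt k$ therefore saves at most a constant factor over exact counting.

### 4.3 Hardness for quantum algorithms

By (1), a point owns few edges of a list. It may still be incident to many edges owned by others, but this is rare.

For a list on $\{0,1\}^M$, let $\mathrm{In}(y)$ be the set of entries whose flip decreases the answer at $y$. Write $y^R$ for $y$ with the entries in $R$ flipped.

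**Lemma 7.** *For a list of terms with at most $k$ literals, uniform $y$, and an integer $r\ge1$, we have $\mathsf{Pr}[\,|\mathrm{In}(y)|\ge12kr\,]\le3^{-r}$.*

*Proof.* For $i\in\mathrm{In}(y)$, let $T_i$ be the term returned at $y^{\{i\}}$. It mentions $i$. Call $R\subseteq\mathrm{In}(y)$ *independent* if no $T_i$ with $i\in R$ mentions another element of $R$.

There are at most $2^Mk^r$ pairs $(y,R)$ with $R$ independent of size $r$. To see this, let $R'$ be a nonempty subset of $R$. The point $y^{R'}$ satisfies $T_i$ for each $i\in R'$, so its answer is smaller than that of $y$. Its returned term therefore fails at $y$ and mentions an element of $R'$. Starting from $y^R$, we can name such an element by its position in the returned term, flip it back, and repeat. So $y^R$ and $r$ positions determine $(y,R)$.

Now suppose $|\mathrm{In}(y)|\ge12kr$. At least half of its elements are mentioned by at most $2k$ of the terms $T_j$. Choose such elements one at a time, preserving independence. Each choice excludes at most $3k$ elements, so each of the $r$ steps has at least $3kr$ options. Thus $y$ has at least $(3kr)^r/r!\ge(3k)^r$ independent sets of size $r$. Comparing the two counts proves the lemma. □

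Let the parameters be admissible, and put $m=\lfloor c/g\rfloor\ge1/(4\varepsilon)$. Fix $c-mg$ entries of the truth table to 1. Take $2m-1$ further blocks of $g$ entries, require each block to be constant, and set everything else to 0. This uses at most $2c$ entries. A call is now a list on $2m-1$ variables, still with at most $k$ literals per term.

Let $\mathcal V$ be the set of strings in $\{0,1\}^{2m-1}$ of weight $m$ or $m-1$. They correspond to counts $c$ and $c-g$. They induce an $m$-regular subgraph of the cube and make up at least a $1/m$ fraction of it. If $\psi_x$ is the algorithm's current state on input $x$, define

$$\mathcal E=\frac1{|\mathcal V|}\sum_{\text{edges }\{x,y\}\subseteq\mathcal V}\|\psi_x-\psi_y\|^2.$$

Initially $\mathcal E=0$, and only oracle gates change it. At the end, the acceptance probabilities across each edge differ by at least $1/3$. The states are then at distance at least $1/3$, so

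$$\mathcal E\ge m/18\ge1/(72\varepsilon).\tag{4}$$

**Lemma 8.** *If an oracle gate with $k$ copies and length $s$ changes $\mathcal E$ to $\mathcal E'$, then*

$$\sqrt{\mathcal E'}\le\sqrt{\mathcal E}+2\sqrt k\qquad\text{and}\qquad\mathcal E'\le\mathcal E+24k\sqrt s.$$

*Proof.* Write $\psi_x=\sum_z|z\rangle\psi_{x,z}$, where $z$ ranges over calls. The gate applies a unitary $U_{x,z}$ to $\psi_{x,z}$, and $U_{x,z}=U_{y,z}$ unless $z$ cuts $\{x,y\}$. Let $\sum^*$ range over triples $(z,x,y)$ such that $z$ cuts the edge $\{x,y\}\subseteq\mathcal V$ and $x$ owns it. By (1),

$$\frac1{|\mathcal V|}{\sum}^*\|\psi_{x,z}\|^2\le k.\tag{5}$$

For each such triple,

$$\|U_{x,z}\psi_{x,z}-U_{y,z}\psi_{y,z}\|\le\|\psi_{x,z}-\psi_{y,z}\|+2\|\psi_{x,z}\|.$$

Minkowski's inequality and (5) give the first bound.

Expanding the squared distance shows that each triple increases it by at most $4\|\psi_{x,z}\|\,\|\psi_{y,z}\|$. By Cauchy–Schwarz, (5) and $\sum_z\|\psi_{y,z}\|^2=1$,

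$$\mathcal E'-\mathcal E\le4\sqrt k\,\Big(\mathsf E_{y\in\mathcal V}\max_z|\mathrm{In}_z(y)|\Big)^{1/2}.$$

There are at most $2^s$ calls $z$. Conditioning on $\mathcal V$ multiplies probabilities by at most $m\le2^n\le2^s$. By Lemma 7, the expectation is at most

$$12k\sum_{r\ge0}\min\{1,4^s3^{-r}\}\le12k(2s+1)\le36ks.$$

This gives the second bound. □

**Theorem 9.** *Consider a quantum black-box algorithm for $\mathsf{Gap}(c,\varepsilon,1/3)$ with admissible parameters.*

*(a) If every call has at most $k$ copies and length at most $s$, the number of calls is $\Omega\big((k\varepsilon)^{-1/2}+(k\varepsilon\sqrt s)^{-1}\big)$.*

*(b) Whatever the sizes of the individual calls, their total length is $\Omega(\varepsilon^{-3/4})$.*

*Proof.* After $q$ calls as in (a), Lemma 8 gives $\mathcal E\le\min\{4q^2k,\ 24qk\sqrt s\}$. Comparing with (4) proves (a).

For (b), let $T=\sum_ts_t$, and say that a call is *long* if $s_t>T^{2/3}$. There are at most $T^{1/3}$ long calls, and $\sum_tk_t\le T$. Hence

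$$P:=\sum_{\text{long}}2\sqrt{k_t}\le2T^{2/3},\qquad Q:=\sum_{\text{other}}24k_t\sqrt{s_t}\le24T^{4/3}.$$

Use the first bound of Lemma 8 for long calls and the second for the others. We have $(P+\sqrt Q)^2+a\le(P+\sqrt{Q+a})^2$ for all $P,Q,a\ge0$. Induction over the calls therefore gives $\sqrt{\mathcal E}\le P+\sqrt Q\le7T^{2/3}$. Now (4) proves (b). □

## 5 Balancing Calls and Copies

### 5.1 Randomized algorithms

The classical and quantum algorithms share a first step. It turns the relative gap $\varepsilon$ into an additive gap of order $k\varepsilon$ in the fraction of occupied hash cells.

Let $1\le c\le2^n$, $0<\varepsilon\le1/2$ and $\eta=k\varepsilon\le1$. Let $B$ be the least power of two with $B\ge10^6/\eta^2$, and put $Y=\mathsf{Sol}(\varphi)^k\times\{1,\ldots,B\}$. Choose $v$ with $1/4<Bc^k2^{-v}\le1/2$, and the least $r$ with $r!\ge B$.

Draw an $r$-wise independent hash function $h$ from $\{0,1\}^{kn}\times\{1,\ldots,B\}$ to $\{0,\ldots,2^v-1\}$. For $0\le u<B$, let $F(u)=1$ if $u\in h(Y)$, and $F(u)=0$ otherwise. Let $\mu$ be the mean of $F$. Evaluating $F(u)$ takes one decision call with $k$ copies and length $\tilde O(kn)$.

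**Lemma 10.** *There is an explicit number $\mu_0$, independent of $\varphi$, with the following property. With probability at least $15/16$ over $h$, we have $\mu\ge\mu_0+\eta/50$ if $|\mathsf{Sol}(\varphi)|\ge c$, and $\mu\le\mu_0-\eta/50$ if $|\mathsf{Sol}(\varphi)|\le(1-\varepsilon)c$.*

*Proof.* Since $\mu$ is monotone in $Y$, it suffices to treat arbitrary sets $Y$ of size $y_1=Bc^k$ or $y_0=\lfloor(1-\varepsilon)^ky_1\rfloor$. Put $f(y)=(1-2^{-v})^y$. We have $f(y_1)\ge1/2$ and $y_1-y_0\ge\eta y_1/2$. Thus

$$f(y_0)-f(y_1)\ge f(y_1)(y_1-y_0)2^{-v}\ge\eta/16.$$

Let $\mu_0=1-(f(y_0)+f(y_1))/2$.

Fix $j\in\{1,2\}$ cells. The probability that they are all empty lies between the inclusion–exclusion sums of orders $r-1$ and $r$. So does the corresponding probability $(1-j2^{-v})^{|Y|}$ for a fully random function. The two sums differ by at most $(j|Y|2^{-v})^r/r!\le1/B$.

It follows that $\mathsf E[\mu]$ is within $1/B$ of $1-f(|Y|)$. Since $(1-2\cdot2^{-v})^{|Y|}\le f(|Y|)^2$, the values of $F$ at two distinct cells have covariance at most $3/B$. Hence $\mathsf{Var}[\mu]\le4/B$. By Chebyshev's inequality, $|\mu-\mathsf E[\mu]|\le0.008\eta$ with probability at least $15/16$. Finally, $\eta/32-0.008\eta-1/B>\eta/50$. □

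**Theorem 11.** *For admissible parameters and every $k\ge1$, a randomized black-box algorithm with a SAT oracle attains the bound of Theorem 5 up to a constant factor. For $\delta=1/3$, one decision call of length $\tilde O(n/\varepsilon)$ suffices.*

*Proof.* To use at most $\lceil c/k\rceil$ calls, repeatedly ask for $k$ distinct models not seen before, or fewer if that is enough to reach $c$. Accept on reaching $c$, and reject if a call is unsatisfiable. This never errs.

The remaining algorithms, for $\delta>0$, need only decision calls. If $k\varepsilon\le1$, compute $\mu$ with $B$ calls and apply Lemma 10. A majority over $O(L)$ independent trials uses $O(L/(k\varepsilon)^2)$ calls. If $1<k\varepsilon<10$, do the same with $\lfloor1/\varepsilon\rfloor$ copies, using $O(L)$ calls.

If $k\varepsilon\ge10$, choose $v$ with $e^{k\varepsilon/2}\le c^k2^{-v}<2e^{k\varepsilon/2}$. Hash $\mathsf{Sol}(\varphi)^k$ pairwise independently into $2^v$ cells, and accept if a fixed cell is occupied. By the inequalities of Chebyshev and Markov, the error is at most $2e^{-k\varepsilon/2}$. A majority of $j$ trials errs with probability at most $(8e^{-k\varepsilon/2})^{j/2}\le e^{-jk\varepsilon/8}$. So $O(1+L/(k\varepsilon))$ calls suffice.

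One such trial with $k=\lceil10/\varepsilon\rceil$ proves the last statement. □

By Lemma 3, total length $\Omega(1/\varepsilon)$ is necessary for randomized algorithms. We now show that quantum algorithms need less.

### 5.2 Quantum algorithms

Asking whether *any* of $b$ named cells is occupied takes one call of length $\tilde O(kn+b)$, because the cells share the same copies of $\varphi$. A quantum algorithm can learn the status of *all* $b$ cells from about $\sqrt b$ such calls.

**Lemma 12** (after Belovs 2015)**.** *Let $z\in\{0,1\}^b$, and suppose we can query $\bigvee_{j\in S}z_j$ in superposition over $S\subseteq\{1,\ldots,b\}$. A circuit independent of $z$ implements $|w\rangle\mapsto|w\oplus z\rangle$ within error $\gamma<1/2$, using $O(\sqrt b\log(b/\gamma))$ queries and $O(b)$ other gates per query.*

*Proof.* Represent $S$ by $b$ qubits, and call qubit $j$ *marked* if $z_j=1$. Let $|\alpha\rangle=\cos\alpha\,|0\rangle+\sin\alpha\,|1\rangle$. Let $\Pi_\alpha$ project every marked qubit onto $|\alpha\rangle$ and act as the identity on the others.

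The operator $\Pi_0$ projects onto the sets $S$ with answer 0, so two queries implement $I+(e^{\pm\mathrm i\pi/3}-1)\Pi_0$. Conjugating by a rotation of all $b$ qubits replaces $\Pi_0$ with $\Pi_\alpha$. On unmarked qubits the two rotations cancel.

Put $N=\lceil3\sqrt b\rceil$ and $\alpha_i=i\pi/(2N)$. On the marked qubits, the product states for $\alpha_i$ and $\alpha_{i+1}$ have squared overlap at least $1-b\pi^2/(4N^2)\ge1/2$. Fixed-point search moves from one to the next within error $\gamma/(2N)$, up to a phase, using $O(\log(N/\gamma))$ queries.

Start from $|0^b\rangle$ and take these $N$ steps. The marked qubits move to $|1\rangle$ and the others stay at $|0\rangle$. The result is within $\gamma/2$ of a unit multiple of $|z\rangle$. XOR it into $w$ and reverse the $N$ steps, which also removes the phase. □

**Theorem 13.** *Let $1\le c\le2^n$ and $0<\varepsilon\le1/2$. Quantum black-box algorithms with a decision oracle solve $\mathsf{Gap}(c,\varepsilon,1/3)$ with either of the following costs.*

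*(a) For any $k\le1/\varepsilon$ and $s\ge kn$: $\tilde O\big((k\varepsilon)^{-1/2}+(k\varepsilon\sqrt s)^{-1}\big)$ calls, each with $k$ copies and length $\tilde O(s)$.*

*(b) Running time $\tilde O(n\,\varepsilon^{-3/4})$, including the lengths of all calls.*

*Proof.* Draw $h$ as in Lemma 10. It suffices to estimate $\mu$ within $\eta/100$ with probability $0.9$. Fix a batch size $b\le\lceil1/\eta\rceil$.

*Evaluating in parallel.* Given cells $u_1,\ldots,u_b$ and a set $S$, one call decides whether $h(y)=u_j$ for some $y\in Y$ and $j\in S$. Each $u_j$ has only $\log_2B$ bits, so the call has length $\tilde O(kn+b)$. Its circuit is fixed apart from the constant bits that specify $S$ and the $u_j$.

Apply Lemma 12 with $z_j=F(u_j)$. The registers holding the $u_j$ act only as controls, so the error bound also holds when they are in superposition. Thus a *round* of $b$ parallel quantum evaluations of $F$ costs $\tilde O(\sqrt b)$ calls. We choose $\gamma$ so that the errors of all rounds sum to at most $0.01$, and treat the rounds as exact.

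*Estimating in few rounds.* Using two extra input bits, turn $F$ into a function with mean $1/4+\mu/2=\sin^2\vartheta$, where $\pi/6\le\vartheta\le\pi/3$. Let $G$ be its Grover iterate. Prepare $b$ registers in uniform superposition. We apply only controlled $G^{\pm1}$ to these registers, so we may analyze each as holding one of the two eigenvectors.

A Hadamard test for the imaginary part of the eigenvalue has outcome probabilities $(1\pm\sin2\vartheta)/2$, and $\sin2\vartheta\ge\sqrt3/2$. Running these tests in parallel for $O(\log(2b))$ rounds identifies the sign of every register's eigenphase, with probability $0.99$.

We can now apply $G$ or $G^{-1}$ to each register so that it contributes the phase $e^{2\mathrm i\vartheta}$. Spread $j$ such applications over the $b$ registers, all controlled by one qubit. This gives that qubit the relative phase $e^{2\mathrm ij\vartheta}$ in $O(\lceil j/b\rceil)$ rounds. Phase estimation with $J=O(1/\eta)$ finds $\vartheta$ within $\eta/200$, with probability $0.99$. This determines $\mu$ within $\eta/100$.

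*Cost.* There are $\tilde O(1+1/(b\eta))$ rounds, and hence

$$\tilde O\left(\sqrt b+\frac1{k\varepsilon\sqrt b}\right)$$

calls. The length and the other work per call are $\tilde O(kn+b)$. Taking $b=\min\{s,\lceil1/\eta\rceil\}$ proves (a).

For (b), take $k=\lfloor\varepsilon^{-1/2}\rfloor$ and $b=\lceil1/\eta\rceil$. This gives $\tilde O(\varepsilon^{-1/4})$ calls, each of cost $\tilde O(n\varepsilon^{-1/2})$. □

**Corollary 14.** *Given a circuit $\varphi$ with $n$ inputs, a bounded-error quantum algorithm that calls a Circuit-SAT oracle in superposition computes $|\mathsf{Sol}(\varphi)|$ exactly in time $2^{3n/4}\,\mathrm{poly}(n,|\varphi|)$, including the lengths of its calls. Every bounded-error quantum black-box algorithm for this task needs time $\Omega(2^{3n/4})$.*

*Proof.* With $\varepsilon=2^{-n}$, gapped thresholding distinguishes counts of at least $c$ from counts of at most $c-1$, for every $1\le c\le2^n$. Use binary search on $c$, repeating Theorem 13(b) $O(\log(2n))$ times per step, and replace each $\varphi$-gate by the given circuit. For the lower bound, apply Theorem 9(b) with $c=2^{n-1}$ and $\varepsilon=1/c$. □

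## 6 Concluding Remarks

For classical black-box thresholding in the admissible range, enumeration and hashing of conjoined copies already attain the optimal number of calls. Adaptivity, interaction between copies, optimization and sampling improve on them by at most a constant factor. Quantum access to the oracle changes the running-time exponent from $1$ to $3/4$. That result concerns an idealized oracle, and it does not give a speedup with present-day solvers.

Our lower bounds do not apply to algorithms that exploit the text of the formula. For example, subexponential exact counting has recently been reported for CNF formulas of bounded width (arXiv:2612.34699), while Corollary 14 concerns general circuits measured by their number of inputs. It remains open whether a classical algorithm that inspects a general circuit can achieve time $\varepsilon^{-1+\Omega(1)}\,\mathrm{poly}(n,|\varphi|)$ with a SAT oracle. Within the black-box model, our $c/k$ upper bound uses witnesses, and we have not determined the optimal cost of exact thresholding with decision calls alone.
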